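# Learning Constant-Depth Circuits at Every Temperature Using Tree-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Linial, Mansour and Nisan showed that low-degree regression learns constant-depth circuits under the uniform distribution. Known extensions to graphical models restrict the strength of the interactions. We determine the graphs on which no such restriction is needed. Under any distribution that factorizes over a graph of tree-depth $h$, a circuit of size $s$ and depth $D$ is approximated to error $\varepsilon$ in degree $h\cdot O(\log s)^{D-1}\log(1/\varepsilon)$. The factors may be arbitrarily strong and are unknown to the learner. This gives agnostic learning in quasipolynomial time on graphs of polylogarithmic treewidth, and in time $2^{\tilde O(\sqrt n)}$ on planar graphs. Conversely, every graph of treewidth $w$ carries a model under which a DNF needs degree $\Omega(w^{1-\delta})$, and an Ising model under which a single OR needs degree $w^{\Omega(1)}$. Hence polylogarithmic degree suffices at every temperature exactly when the treewidth is polylogarithmic.

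## 1 Introduction

We consider learning a constant-depth circuit from random examples whose coordinates are correlated. The standard method is the *low-degree algorithm*, which fits a polynomial to the labels and thresholds it. Linial, Mansour and Nisan [17] proved that polylogarithmic degree suffices under the uniform distribution, and their theorem extends to product distributions [4, 13]. Extending it to natural correlated distributions is a long-standing problem [7, 16].

Recent work solves this problem at *high temperature*. Chandrasekaran, Gaitonde, Moitra and Vasilyan [7] treat Ising models that satisfy a Poincaré inequality under every conditioning. Feng, Yang, Yu and Zhang [12] treat models with efficient local samplers. These conditions can fail even on a path or a star. That leaves open the strongly correlated regime, including general Markov chains and general planar models. We ask: *on which graphs does the Linial–Mansour–Nisan theorem hold for every choice of factors?*

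Our approach comes from the analysis of Gibbs sampling by De Sa, Zhang, Olukotun and Ré [9]. They take a graph apart recursively, paying for each deletion from a connected graph and paying only for the worst component of a disconnected one. The depth of this recursion is their *hierarchy width*. We run the recursion on variables, where its depth is the *tree-depth*. It then yields an exact orthogonal expansion for every model on the graph, and each level of the expansion behaves like a Fourier expansion on the Boolean cube.

The paper contains three results.

- Passing from the uniform distribution to an arbitrary graphical model multiplies the degree bound for circuits by at most a constant times the tree-depth.
- For polynomial approximation, every graph of treewidth $w$ is at least as hard as the complete graph on $w+1$ vertices. With a version for Ising models, this answers the question above.
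- Models of bounded hierarchy width and factor weight admit quasipolynomial learning, even with hidden variables and factors of unbounded arity.

### 1.1 Related Work

The closest results are [7, 12], which follow the program of Kanade and Mossel [16]. The first version of [7] transfers approximations through a sampler and its inverse. These works cover graphs of large treewidth when interactions are weak, which our main theorem does not. On graphs of small treewidth, we need none of their hypotheses on mixing, degree or weights.

Heidari and Khardon [14] build an orthonormal basis from a Bayesian network. They learn DNFs with membership queries on trees whose conditional probabilities are bounded and depend weakly on the parent. We use only random examples. Feldman and Kothari [11] prove degree lower bounds for disjunctions under symmetric distributions, with no prescribed graph.

Several of our tools are borrowed. Our expansion generalizes the Efron–Stein decomposition [10], and it rests on lattice conditional independence in the sense of Andersson and Perlman [2]. The reduction to the cube by drawing two samples is due to Blais, O'Donnell and Wimmer [4]. Our lower bound adapts secret sharing over quorum systems [3]. It also draws on private circuits [15] and on the link between secret sharing and approximate degree [6].

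## 2 Main Result

This section states the upper and lower bounds and outlines their proofs. Full proofs are in the appendix.

Let $G=(V,E)$ have $n$ vertices, each a variable taking $q\ge2$ values. A *model on $G$* is a distribution
$$\mu(x)\propto\prod_\phi \phi(x),$$
where each factor $\phi\ge0$ depends only on a clique of $G$. Zeros are allowed. An *Ising model* has binary variables and positive factors on vertices and edges.

A *circuit* has at most $s\ge2$ AND and OR gates of unbounded fan-in, depth at most $D\ge2$, and output in $\{\pm1\}$. Each input is an arbitrary Boolean test of a single variable.

**Definition 1 (Degree).** A function has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ variables. For binary variables this is the usual polynomial degree.

The upper bound uses one theorem about circuits.

**Fact 1 (Tal [23]).** There is an absolute constant $C$ such that, with $L=(C\log s)^{D-1}\ge1$, every circuit $F$ on the uniform Boolean cube satisfies
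$$\sum_{|S|\ge k}\hat F(S)^2\le 2e^{-k/L}\qquad\text{for all }k\ge0 .$$

We keep this meaning of $L$ throughout.

### 2.1 Star Example

The linear voting model of [9] is a star on which Gibbs sampling can need exponential time to mix. Approximation under this model is nevertheless easy. Given the value $a$ of the center $v$, the leaves are independent, so the circuit has a low-degree approximation $p_a$. The function $\sum_a \mathbf 1[x_v=a]\,p_a$ has degree only one larger.

It is tempting to iterate this argument. We would condition on a vertex, write the circuit in terms of about $L$ components at a time, and recurse inside those components. This loses a factor of at least $L$ at each level. A path needs about $\log_2 n$ levels, so the resulting bound is trivial. We need the costs of different levels to add.

### 2.2 Tree-Depth

**Definition 2 (Tree-Depth [19]).** The graph with no vertices has tree-depth $0$. If $G$ is connected, then
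$$\mathsf{td}(G)=1+\min_{v}\mathsf{td}(G-v).$$
If $G$ has components $G_1,G_2,\ldots$, then $\mathsf{td}(G)=\max_i\mathsf{td}(G_i)$.

The recursion arranges $V$ in a rooted forest with $h=\mathsf{td}(G)$ levels $V_1,\ldots,V_h$. Every edge of $G$ joins a vertex to one of its ancestors. We call this an *elimination forest* and write $T_v$ for the subtree rooted at $v$.

**Theorem 1 (Low-Degree Approximation).** Let $\mu$ be any model on a graph of tree-depth $h$, and let $f$ be a circuit. For every $\varepsilon\in(0,1)$ there is a function $p$ with
$$\mathbf E_\mu (f-p)^2\le\varepsilon\qquad\text{and}\qquad \deg p\le 5hL\ln(3/\varepsilon).$$

The proof has three steps. Call $U\subseteq V$ an *upper set* if it contains all ancestors of its members. Let $\mathsf E_U$ be the projection $f\mapsto\mathbf E_\mu[f\mid X_U]$ on $L^2(\mu)$.

**Lemma 1 (Commutation).** For upper sets $U$ and $U'$, we have $\mathsf E_U\mathsf E_{U'}=\mathsf E_{U\cap U'}$.

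**Lemma 2 (Expansion).** Every $f$ is an orthogonal sum $f=\sum_U f_U$ over upper sets, where $f_U$ depends only on $X_U$. For every upper set $W$, we have $\mathsf E_Wf=\sum_{U\subseteq W}f_U$.

When $f$ takes values $\pm1$, the numbers $\|f_U\|^2$ sum to one. They define a random upper set $\mathcal U$, and it suffices to show that $\mathcal U$ is usually small. We describe it one level at a time.

**Lemma 3 (One Level).** Let $f$ be a circuit and $\ell\le h$. There is a random circuit $F$ on the cube $\{0,1\}^{V_\ell}$, with the same bounds on size and depth, such that for every real $u$,
$$\mathbf E\,(1+u)^{|\mathcal U\cap V_\ell|}=\mathbf E\sum_S(1+2u)^{|S|}\hat F(S)^2 .$$

By Fact 1, each level of $\mathcal U$ has $O(L)$ vertices, with an exponential tail. Summing over the levels gives Theorem 1.

To *agnostically learn* circuits is to output, with probability $0.99$, a classifier whose error is within $\varepsilon\le1/2$ of the best circuit. The examples are drawn from $\mu$ and the labels are arbitrary.

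**Statement 1.** Under models of tree-depth at most $h$, circuits are agnostically learnable in time $(nq)^{O(hL\log(1/\varepsilon))}$, with no knowledge of the graph or the factors. If an elimination forest with $h$ levels is given, the time is $q^{O((h+\log n)L\log(1/\varepsilon))}$.

Graphs of treewidth $w\ge1$ have tree-depth $O(w\log n)$ [5]. Recursive separators give $O(\sqrt n)$ for graphs that exclude a fixed minor [1], and bisection gives $O(n^{1-1/r})$ for cubic grids of fixed dimension $r\ge2$. For constant $q,D,\varepsilon$ and polynomial $s$, the running times are as follows.

| Graph | Time, for arbitrary factors |
|---|---|
| Treewidth $w$, graph unknown | $n^{O(w\log^{D}n)}$ |
| Treewidth $w$, forest given | $n^{O(w\log^{D-1}n)}$ |
| Planar or minor-free | $2^{\tilde O(\sqrt n)}$ |
| $r$-dimensional grid | $2^{\tilde O(n^{1-1/r})}$ |

For constant $w$, the second row matches the bound that Fact 1 gives under the uniform distribution.

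### 2.3 Treewidth

We now show that large treewidth is an obstruction on every graph. It does not suffice to generate a hard distribution with auxiliary variables, because a polynomial can read those variables too. They must reveal nothing useful to a low-degree function.

**Theorem 2 (Embedding).** Let $G$ have treewidth $w\ge1$. There is a set $W$ of $w+1$ vertices with the following property. For every distribution $\nu$ on $\{0,1\}^W$ with rational probabilities, there are a pairwise model $\mu$ on $G$, over some finite alphabet, and Boolean tests $\xi_v=\xi_v(X_v)$ for $v\in W$, such that:

1. the vector $\xi$ has law $\nu$;
2. if $p$ has degree at most $k$, then $\mathbf E_\mu[p\mid\xi]$ has degree at most $k$ in $\xi$.

Thus any function of $\xi$ needs exactly the same degree under $\mu$ as under $\nu$. The proof spreads a secret over a *bramble*, the dual object to a tree decomposition. Any two shares of the secret meet somewhere in $G$, so local factors can enforce quadratic equations on it. Yet any $w$ vertices miss some share.

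**Statement 2.** Fix $\delta>0$. Every graph of sufficiently large treewidth $w$ carries a model $\mu$ and a DNF $f$ of size $w^{O_\delta(1)}$ such that $\mathbf E_\mu|f-p|\ge2/3$ whenever $\deg p\le c_\delta w^{1-\delta}$. Here $c_\delta>0$ depends only on $\delta$.

So on every graph, the worst-case degree for DNFs of this size lies between $\Omega(w^{1-\delta})$ and $O(w\log^2n)$. Statement 2 uses a large alphabet. With binary variables we lose a polynomial.

**Statement 3.** There is a constant $c>0$ such that every graph of sufficiently large treewidth $w$ carries an Ising model $\mu$ and an OR of variables $f$ with $\mathbf E_\mu|f-p|\ge1/4$ whenever $\deg p\le w^{c}$.

Theorem 1 and Statement 3 immediately give the characterization.

**Corollary 1.** For a sequence of graphs $G_n$ on $n$ vertices, the following are equivalent.

1. The treewidth of $G_n$ is polylogarithmic in $n$.
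2. Under all models on $G_n$, circuits of polynomial size and constant depth have approximations of polylogarithmic degree with squared error $0.01$.
3. The same holds for ORs of variables under all Ising models on $G_n$.

## 3 Factor Graph Templates

A factor on many variables creates a large clique, so Theorem 1 says little about it. Such factors are common in models built from templates. When their weights are bounded, we can delete factors as in [9].

Write $\mu(x)\propto\exp(\sum_\varphi\varphi(x))$, and suppose $\max\varphi-\min\varphi\le M$ for every $\varphi$. The hierarchy width of [9] is zero when there are no factors. For a disconnected factor graph it is the maximum over components. Otherwise it is one more than the least width obtainable by deleting a factor.

**Theorem 3.** Let $\mu$ have hierarchy width $H$ and factor weight at most $M$. Let $f$ be a circuit on any subset of *observed* variables. For every $\varepsilon\le1/e$ there is a function $p$ of the observed variables with
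$$\mathbf E_\mu(f-p)^2\le\varepsilon\qquad\text{and}\qquad\deg p\le 11L\ln(1/\varepsilon)\,\bigl(40L(M+\ln 3n)\bigr)^{H}.$$

De Sa et al. show that instances of a fixed hierarchical template, with bounded weights and logical or ratio semantics, have $H=O(1)$ and $M=O(\log n)$. Regression therefore learns polynomial-size constant-depth circuits in quasipolynomial time under these models and all their marginals.

## 4 Conclusion

Treewidth determines whether the Linial–Mansour–Nisan theorem survives arbitrary interactions on a graph. Our lower bounds concern approximation degree, and they do not rule out other learning algorithms. We also leave open whether the near-linear lower bound holds for binary variables, and whether tree-depth can be replaced by treewidth in Theorem 1.

## References

[1] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. AMS*, 1990.

[2] S. Andersson, M. Perlman. Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.*, 1993.

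[3] D. Beaver, A. Wool. Quorum-based secure multi-party computation. *EUROCRYPT*, 1998.

[4] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

[5] H. Bodlaender, J. Gilbert, H. Hafsteinsson, T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *J. Algorithms*, 1995.

[6] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[7] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[8] C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 2016.

[9] C. De Sa, C. Zhang, K. Olukotun, C. Ré. Rapidly mixing Gibbs sampling for a class of factor graphs using hierarchy width. *NIPS*, 2015.

[10] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

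[11] V. Feldman, P. Kothari. Agnostic learning of disjunctions on symmetric distributions. *JMLR*, 2015.

[12] W. Feng, X. Yang, Y. Yu, Y. Zhang. Learning AC⁰ under locally sampleable graphical models. arXiv:2607.08303, 2026.

[13] M. Furst, J. Jackson, S. Smith. Improved learning of AC⁰ functions. *COLT*, 1991.

[14] M. Heidari, R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

[15] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. *CRYPTO*, 2003.

[16] V. Kanade, E. Mossel. MCMC learning. *COLT*, 2015.

[17] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

[18] W. McColl. Planar crossovers. *IEEE Trans. Computers*, 1981.

[19] J. Nešetřil, P. Ossona de Mendez. *Sparsity*. Springer, 2012.

[20] N. Robertson, P. Seymour, R. Thomas. Quickly excluding a planar graph. *JCTB*, 1994.

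[21] P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *JCTB*, 1993.

[22] A. Sherstov. The approximate degree of DNF and CNF formulas. *STOC*, 2022.

[23] A. Tal. Tight bounds on the Fourier spectrum of AC⁰. *CCC*, 2017.

**Secondary Literature**

[24] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[25] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

## A Proof of Theorem 1

We first derive the theorem from the lemmas and then prove the lemmas. The argument applies to any elimination forest with $h$ levels.

### A.1 Main Proof

Let $F$ be a circuit on the cube. Integrating the tail bound of Fact 1 gives
$$\sum_S e^{|S|/2L}\hat F(S)^2\le1+\int_0^\infty\frac{e^{k/2L}}{2L}\cdot2e^{-k/L}\,dk=3 .$$
Apply Lemma 3 with $u=1/(4L)$. Since $1+2u\le e^{1/2L}$ and $1+u\ge e^{1/5L}$, every level satisfies
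$$\mathbf E\exp\Bigl(\frac{|\mathcal U\cap V_\ell|}{5L}\Bigr)\le3 .$$
By convexity of the exponential,
$$\mathbf E\exp\Bigl(\frac{|\mathcal U|}{5hL}\Bigr)\le\frac1h\sum_{\ell=1}^h\mathbf E\exp\Bigl(\frac{|\mathcal U\cap V_\ell|}{5L}\Bigr)\le3 .$$
Set $k=5hL\ln(3/\varepsilon)$ and $p=\sum_{|U|\le k}f_U$. By Lemma 2, $p$ has degree at most $k$. By orthogonality and Markov's inequality,
$$\mathbf E_\mu(f-p)^2=\Pr(|\mathcal U|>k)\le3e^{-k/5hL}=\varepsilon.\qquad\square$$

### A.2 Proofs of Lemmas

Let $I$ be an upper set. Its complement is a disjoint union of maximal subtrees $T_v$. No edge of $G$ joins two of these subtrees, so no factor touches two of them. Therefore:

$(\ast)$ *Given $X_I$, the variables in different maximal subtrees of $V\setminus I$ are independent.*

**Proof of Lemma 1.** Take $I=U\cap U'$. A maximal subtree of $V\setminus I$ cannot meet both $U$ and $U'$, since its root would then lie in both. By $(\ast)$, the vectors $X_U$ and $X_{U'}$ are independent given $X_I$. Hence $\mathsf E_Ug=\mathsf E_Ig$ for every function $g$ of $X_{U'}$. Taking $g=\mathsf E_{U'}f$ gives $\mathsf E_U\mathsf E_{U'}f=\mathsf E_If$. $\square$

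**Proof of Lemma 2.** Let $Q_v=\mathsf E_{V\setminus T_v}$. By Lemma 1 these orthogonal projections commute, and $\mathsf E_W=\prod_{v\notin W}Q_v$ for every upper set $W$. For $U\subseteq V$, define
$$f_U=\prod_{v\in U}(1-Q_v)\prod_{v\notin U}Q_v\;f .$$
These functions are orthogonal and sum to $f$.

Suppose $v\in U$ has an ancestor $a\notin U$. Then $Q_vQ_a=Q_a$, so $f_U=0$. Thus only upper sets contribute.

For an upper set $W$, the operator $\prod_{v\notin W}Q_v$ fixes $f_U$ if $U\subseteq W$ and annihilates it otherwise. This proves the formula for $\mathsf E_Wf$. The case $W=U$ shows that $f_U$ depends only on $X_U$. $\square$

**Proof of Lemma 3.** Draw the variables in levels $1,\ldots,\ell-1$ from $\mu$. By $(\ast)$, the blocks $X_{T_v}$ for $v\in V_\ell$ are now independent. Draw two independent copies of each block from its conditional law.

For $z\in\{0,1\}^{V_\ell}$, let $X^z$ be the assignment that uses copy $z_v$ of block $v$, and put $F(z)=f(X^z)$. Once the draws are fixed, each input test of $f$ is a constant or a literal in $z$. So $F$ is a circuit with the required size and depth.

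Suppose $z$ and $z'$ differ exactly on $A\subseteq V_\ell$, and let $W=V\setminus\bigcup_{v\in A}T_v$. Then $X^z$ and $X^{z'}$ both have law $\mu$, agree on $W$, and are independent given their values on $W$. By Lemma 2,
$$\mathbf E[F(z)F(z')]=\|\mathsf E_Wf\|^2=\Pr(\mathcal U\subseteq W)=\Pr(\mathcal U\cap A=\emptyset).$$
Now take $z$ uniform, and put each vertex in $A$ independently with probability $t$. The Fourier formula for noise stability turns the left side into a spectral sum, giving
$$\mathbf E\sum_S(1-2t)^{|S|}\hat F(S)^2=\mathbf E\,(1-t)^{|\mathcal U\cap V_\ell|}.$$
Both sides are polynomials in $t$ that agree on $[0,1]$. They therefore agree at $t=-u$ for every real $u$. $\square$

## B Proof of Theorem 2

### B.1 Construction

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas [21] prove that a graph of treewidth $w$ has a bramble $\mathcal B$ whose smallest hitting set has $w+1$ vertices. Let $W$ be such a hitting set. We may assume that $G$ is connected, by fixing all variables outside the component that contains $\mathcal B$.

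**Equations for $\nu$.** Choose nonnegative integers $N(\xi)$ proportional to $\nu(\xi)$. Take a fan-in-two Boolean circuit that reads $\xi$ and a nonnegative binary integer $j$, and accepts when $j<N(\xi)$. Introduce an unknown for each input and gate, an equation for each gate, and an equation requiring acceptance. This gives equations
$$P_1(z)=\cdots=P_r(z)=0,\qquad z\in\mathbb F_2^K,$$
of degree at most two. For a uniformly random solution $z$, the input coordinates $(z_v)_{v\in W}$ have law $\nu$.

**Shares.** Let $G'$ be the incidence graph of $G$. Its *nodes* are the elements of $V\cup E$, and it has a *link* $ve$ whenever $v$ is an endpoint of $e$. For $B\in\mathcal B$, let $B'$ consist of $B$ and all edges that meet $B$. Each $B'$ is connected in $G'$, and any two of these sets share a node.

Introduce a share $\rho_B\in\mathbb F_2^K$ for each $B\in\mathcal B$, and a bit $\xi_v$ for each $v\in W$. We say that the nodes in $B'$ *know* $\rho_B$, and that node $v$ knows $\xi_v$. With $z=\sum_B\rho_B$, we want to enforce the $R=r+|W|$ equations
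$$P_j(z)=0\quad(j\le r),\qquad \xi_v+z_v=0\quad(v\in W).\tag{1}$$
Expand these equations in the shares. Each monomial is a constant, a bit $\xi_v$, or a product of at most two share coordinates. So some node knows all of its arguments, and we assign the monomial to one such node.

Let $c_a\in\mathbb F_2^R$ list, for each equation, the sum of the monomials assigned to node $a$. Then (1) says that $\sum_ac_a=0$.

**Flows.** Put an unknown $y_\lambda\in\mathbb F_2^R$ on each link $\lambda$, and require
$$\sum_{\lambda\ni a}y_\lambda=c_a\qquad\text{for every node }a.\tag{2}$$
On a connected graph, a system of this form is solvable exactly when its right sides sum to zero. Necessity follows by adding the equations, and sufficiency by solving along a spanning tree. When the system is solvable, the number of solutions does not depend on the right sides.

**The model.** The value $X_v$ consists of:

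- a copy of $\rho_B$ for each $B$ containing $v$;
- the bit $\xi_v$, if $v\in W$;
- the vectors $y_{ve}$ for all edges $e$ at $v$.

We pad these strings with zeros to a common length. The factor at a vertex enforces (2) at that vertex. The factor on an edge enforces (2) at that edge and requires its endpoints to agree on their common shares. Every factor is $0/1$-valued and depends on at most two adjacent variables. Since each $B$ is connected, all copies of $\rho_B$ agree.

The resulting model $\mu$ is uniform on the valid assignments. Equivalently, $z$ is a uniform solution of the equations $P_j=0$, the shares are uniform subject to summing to $z$, and $y$ is a uniform solution of (2). Since $\xi_v=z_v$, this proves part 1.

### B.2 Main Proof

Part 2 is trivial for $k>w$. So fix $Z\subseteq V$ with $|Z|\le w$. It suffices to show that the law of $X_Z$ given $z$ depends only on a fixed set of at most $|Z|$ bits of $\xi$.

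Some $B_0\in\mathcal B$ avoids $Z$. Let $C$ be the component of $G'-Z$ that contains $B_0'$. If another $B\in\mathcal B$ avoids $Z$, then $B'$ is connected in $G'-Z$ and meets $B_0'$, so $B'\subseteq C$. Hence $Z\cup(W\cap C)$ hits every member of $\mathcal B$. Since $W$ is a smallest hitting set,
$$|W\setminus C|\le|Z|.\tag{3}$$

Given $z$, the shares other than $\rho_{B_0}$ are independent and uniform. No node outside $C$ knows $\rho_{B_0}$. So these other shares, together with $\xi_{W\setminus C}$, determine $(c_a)_{a\notin C}$ and all of $X_Z$ except the flow values.

It remains to treat the flows. Let $J$ be the set of links with at least one end outside $C$. It includes every link at a vertex of $Z$. Fix all the shares and bits, and take any $y_J$ that satisfies (2) at the nodes outside $C$.

Extending $y_J$ means solving a system of the form (2) on the connected graph $C$. Its right sides sum to
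$$\sum_{a\in C}c_a+\sum_{\lambda\text{ leaving }C}y_\lambda=\sum_{a\in C}c_a+\sum_{a\notin C}c_a=0,$$
where the first equality comes from adding the equations outside $C$. Thus every such $y_J$ has the same positive number of extensions. It follows that $y_J$ is uniform among the solutions of the equations outside $C$, so its conditional law depends only on $(c_a)_{a\notin C}$.

The law of $X_Z$ given $z$ therefore depends only on $\xi_{W\setminus C}$. By (3), for every function $g$, the conditional expectation $\mathbf E[g(X_Z)\mid\xi]$ depends on at most $|Z|$ bits. Linearity gives part 2. $\square$

## C Proofs of Other Results

**Proof of Statement 1.** We use the $L^1$ regression theorem [24], in the form for general features used in [4]. Suppose every function in a class is within squared error $\varepsilon^2$ of the span of $N$ given features. Then the class is agnostically learnable to excess error $O(\varepsilon)$ in time $\mathrm{poly}(n,N,1/\varepsilon)$.

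Functions of degree at most $k$ are spanned by at most $(nq+1)^k$ indicators of partial assignments. Theorem 1 now gives the first bound.

For the second bound, we turn the forest into a binary tree by inserting dummy variables with constant values, keeping all ancestor relations. By Kraft's inequality, binary trees of heights $H_i$ can be joined under dummy nodes into one of height $H=\lceil\log_2\sum_i2^{H_i}\rceil$. Thus joining gives $2^H\le2\sum_i2^{H_i}$, while placing a real vertex on top doubles $2^H$. By induction, a forest with $n$ variables and $h$ levels gives $2^H\le n4^h$.

Apply Appendix A to this tree. The approximation uses only upper sets of size at most $k=O((h+\log n)L\log(1/\varepsilon))$. A binary tree has at most $4^j$ upper sets of size $j$. So at most $2(4q)^k$ features are needed. $\square$

Both lower bounds use linear programming duality. Suppose $f:\{0,1\}^m\to\{\pm1\}$ has no polynomial approximation of degree $k$ with pointwise error at most $2/3$. Then there is a rational function table $\psi$ that is orthogonal to all polynomials of degree at most $k$, with $\sum_\xi|\psi(\xi)|=1$ and $\sum_\xi\psi(\xi)f(\xi)>2/3$. The distribution $\nu=|\psi|$ satisfies
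$$\mathbf E_\nu|f-p|\ge\sum_\xi\psi(\xi)\bigl(f(\xi)-p(\xi)\bigr)>2/3\qquad\text{whenever }\deg p\le k.\tag{4}$$

**Proof of Statement 2.** Sherstov [22] constructs DNFs of size $m^{O_\delta(1)}$ on $m$ bits whose pointwise approximation requires degree $\Omega_\delta(m^{1-\delta})$. Take $m=w+1$, and embed the distribution from (4) using Theorem 2. By Jensen's inequality,
$$\mathbf E_\mu|f(\xi)-p|\ge\mathbf E_\nu\bigl|f-\mathbf E[p\mid\xi]\bigr|.$$
Part 2 of Theorem 2 and (4) complete the proof. $\square$

**Proof of Statement 3.** We build a hard model with short variable values, convert it to a planar Ising model, and embed that in $G$.

*Step 1: a model on a clique.* The OR of $m$ bits requires pointwise degree $\Omega(\sqrt m)$ [25]. Averaging $\psi$ over permutations and renormalizing, we may take $\nu$ in (4) to be symmetric.

Put $N(\xi)=\lceil2^m\nu(\xi)\rceil$. These integers sum to at most $2^{m+1}$, so the distribution $\nu'\propto N$ satisfies $\nu'\ge\nu/2$. They depend only on the Hamming weight of $\xi$, so the test $j<N(\xi)$ has a circuit of size $\mathrm{poly}(m)$.

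Apply Appendix B to $\nu'$ on the complete graph $K_m$, with the bramble of all singletons. In the resulting model $\mu'$, each variable is a string of $\mathrm{poly}(m)$ bits, and each factor has a circuit of size $\mathrm{poly}(m)$. For an absolute constant $c'>0$,
$$\mathbf E_{\mu'}|f-p|\ge1/3\qquad\text{whenever }\deg p\le c'\sqrt m.\tag{5}$$

*Step 2: a planar energy.* Compute each factor by its own circuit of two-input NAND gates, with the input bits shared among the circuits. Every wire depends on at most two variables of $\mu'$.

Draw these circuits in the plane, and replace each crossing by a constant-size planar NAND crossover [18]. A wire inside a crossover is a function of the two wires that cross. So every wire now depends on at most four variables of $\mu'$.

Replace each gate by a triangle of $0/1$ spins $a,b,o$, representing its two inputs and its output. Give the triangle the penalty
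$$ab+(1-o)(3-2a-2b).$$
This is zero when $o=\mathrm{NAND}(a,b)$ and at least one otherwise. Add a spin for each input bit and each branching point of a wire. Penalize disagreement along wires, and penalize each factor's output for being zero.

The total penalty is a quadratic energy on a planar graph with $\mathrm{poly}(m)$ vertices. Its zero-energy states correspond bijectively to the support of $\mu'$.

*Step 3: embedding in $G$.* A planar graph on $t$ vertices is a minor of a square grid of side $O(t)$ [20]. A graph of treewidth $w$ has a square grid minor of side $w^{\Omega(1)}$ [8]. So our planar graph is a minor of $G$ for some $m=w^{\Omega(1)}$.

Transfer the energy to $G$, penalizing disagreement inside each contracted set and penalizing unused spins for being nonzero. Choose the inverse temperature so large that the zero-energy states have total probability at least $3/4$.

Conditioned on zero energy, the Ising model is a copy of $\mu'$, since both are uniform. A polynomial of degree $k$ in the spins then has degree at most $4k$ in the variables of $\mu'$. By (5), its $L^1$ error under the Ising model is at least $1/4$ whenever $4k\le c'\sqrt m$. $\square$

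## D Proof of Theorem 3

For $\lambda\ge1$, let $K(H,\lambda)$ be the least degree that achieves squared error $e^{-\lambda}$ in every instance of the theorem with width at most $H$ and at most $n$ variables.

**Base case.** If $H=0$, the variables are independent. Theorem 1 gives
$$K(0,\lambda)\le5L(\lambda+\ln3)\le11L\lambda.$$

**Splitting into components.** Let $H\ge1$. Regard the observed variables of component $i$ as a single variable $Y_i$. The $Y_i$ are independent, and $f$ is a circuit over them.

Apply Appendix A with one level and $k=\lfloor5L(\lambda+\ln12)\rfloor\le18L\lambda$. The truncation $g=\sum_{|S|\le k}f_S$ satisfies $\|f-g\|\le e^{-\lambda/2}/2$. Expanding the definition of $f_S$ gives
$$f_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\mathbf E[f\mid Y_A].$$
So $g$ is a signed sum of at most $(3n)^k$ terms $\mathbf E[f\mid Y_A]$ with $|A|\le k$. By independence, each term is a convex combination of restrictions of $f$, and each restriction is a circuit on $Y_A$.

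**Deleting factors.** Fix $A$. From each component in $A$ that has a factor, delete one that lowers its hierarchy width. This gives a model $\bar\mu$ on those components with width at most $H-1$. At most $k$ factors were deleted, so the law of $Y_A$ under $\mu$ is pointwise at most $e^{kM}$ times its law under $\bar\mu$.

Approximate each restriction under $\bar\mu$ to squared error $e^{-\lambda'}$, using degree $K(H-1,\lambda')$. By the triangle inequality, the resulting approximation to $g$ has $L^2(\mu)$ error at most $(3n)^ke^{(kM-\lambda')/2}$. This is at most $e^{-\lambda/2}/2$ provided that
$$\lambda'\ge\lambda+\ln4+kM+2k\ln3n .$$
The choice $\lambda'=40L(M+\ln3n)\lambda$ suffices. Hence
$$K(H,\lambda)\le K\bigl(H-1,\;40L(M+\ln3n)\lambda\bigr).$$
Induction on $H$, with $\lambda=\ln(1/\varepsilon)$, proves the theorem. $\square$
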